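\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof That kNN Estimators of Mutual Information\\
Need Exponentially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Gao, Ver Steeg and Galstyan that two standard $k$-nearest-neighbor estimators can recover the mutual information $I$ of $d$ variables to within $\varepsilon$ only from $N\ge Ce^{(I-\varepsilon)/(d-1)}+1$ samples. Both estimators are controlled by the bounding rectangle of the $k$ nearest neighbors. This rectangle fits inside the nearest-neighbor ball enlarged by the factor $\sqrt k$, and that one inclusion replaces the gamma-function estimates of the original argument. The proof also gives better constants: $C=e^{-\gamma}\approx0.56$ instead of a constant of order $1/d$ for the naive estimator, and $C=k$ instead of $e^{-(k-1)/k}$ for the Kraskov--St\"ogbauer--Grassberger estimator.
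\end{abstract}

\section{Introduction}
\label{sec:intro}

Mutual information (MI) detects dependence of any form, and in applications it usually has to be estimated from samples. A common method uses the distances from each sample point to its $k$ nearest neighbors (kNN). The naive version combines kNN entropy estimates \citep{kl,singh}. The KSG estimator \citep{ksg} refines it by matching the length scales in the joint and marginal spaces.

\citet{gvg} discovered that both methods have difficulty with strong dependence. Their main theoretical result (Theorems~2 and~3 of their paper) says that, for any density on $\mathbb R^d$, an error of at most $\varepsilon$ forces the sample size $N$ to satisfy
\begin{equation}\label{eq:main}
N\ \ge\ C\exp\left(\frac{I(\vx)-\varepsilon}{d-1}\right)+1 .
\end{equation}
Their constant $C$ is of order $1/d$ for the naive estimator and equals $e^{-(k-1)/k}$ for KSG. The KSG case takes them a few lines. Most of the work goes into the naive estimator, for which a separate appendix inserts the formula for the volume of a ball, applies a Stirling-type inequality, and carries along an error term $O(d\log d)$.

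Our first contribution is to remove that calculation. We apply the rectangle that defines the KSG estimator to the naive estimator as well. It lies in a dilate of the nearest-neighbor ball, so the volume of the ball cancels and is never computed. The two cases then have a common proof, whose only analytic ingredient is the comparison of a harmonic sum with a logarithm. In the KSG case we keep the original idea and only shorten the last step.

Our second contribution is a by-product: both constants improve, and the constant for the naive estimator no longer decays with the dimension.

Sec.~\ref{sec:defs} defines the estimators, and Sec.~\ref{sec:main} contains the theorems and their complete proof. Sec.~\ref{sec:const}, which the proof does not use, determines how far the constants can be pushed. Earlier work is discussed in Sec.~\ref{sec:related}.

\section{kNN-based Estimators of Mutual Information}
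\label{sec:defs}

We recall the two estimators studied by \citet{gvg}, writing each as an average of one term per sample point.

\subsection{Basic Notation}

Let $d\ge2$, and let $\vx=(x_1,\dots,x_d)$ have density $p$ with marginals $p_1,\dots,p_d$. Its mutual information, or total correlation, is
\[
I(\vx)=\mathbb E\log\frac{p(\vx)}{p_1(x_1)\cdots p_d(x_d)},
\]
where logarithms are natural. We observe independent copies $\vx^{(1)},\dots,\vx^{(N)}$ and fix an integer $k$ with $1\le k\le N-1$. A point is never counted among its own neighbors. We discard the null event that some distances between sample points, joint or marginal, vanish or tie.

At positive integers the digamma function is the increasing function $\psi(n)=-\gamma+\sum_{m=1}^{n-1}1/m$, where $\gamma\approx0.577$ is Euler's constant. Summing the inequalities $\frac1{m+1}\le\log\frac{m+1}{m}\le\frac1m$ gives
\begin{equation}\label{eq:harm}
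\log k\le\psi(k)+\gamma
\qquad\text{and}\qquad
\psi(N)-\psi(k)-\frac1k=\sum_{m=k+1}^{N-1}\frac1m\le\log\frac{N-1}{k}.
\end{equation}

\subsection{Naive kNN Estimator}

Fix a sample point $\vx^{(i)}$; we suppress $i$ in the notation for its neighborhoods. Let $B$ be the Euclidean ball centered at $\vx^{(i)}$ whose radius $r$ is the distance to the $k$th nearest neighbor. Let $r_j$ be the distance to the $k$th nearest neighbor after the whole sample is projected onto axis $j$. The joint and marginal densities at $\vx^{(i)}$ are estimated by
\[
\hat p=\frac{k}{(N-1)\vol B},\qquad \hat p_j=\frac{k}{(N-1)\,2r_j}.
\]
The estimator $\hat I_{kNN,k}$ is the average over $i$ of the bias-corrected log-ratios
\begin{align}
T_i&=\log\frac{\hat p}{\hat p_1\cdots\hat p_d}-(d-1)\bigl(\psi(k)-\log k\bigr)\notag\\
&=(d-1)\bigl(\log(N-1)-\psi(k)\bigr)+\log\frac{\prod_j 2r_j}{\vol B}.\label{eq:T}
\end{align}

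\subsection{KSG Estimator}

Now choose the $k$ nearest neighbors of $\vx^{(i)}$ in the max-norm, and take the smallest closed axis-parallel rectangle centered at $\vx^{(i)}$ that contains them. Let $n_j$ be the number of other sample points whose $j$th coordinate lies in the projection of this rectangle onto axis $j$. The estimator $\hat I_{KSG,k}$ is the average over $i$ of
\begin{equation}\label{eq:U}
U_i=(d-1)\psi(N)+\psi(k)-\frac{d-1}{k}-\sum_{j=1}^d\psi(n_j).
\end{equation}

\section{Sample Requirements of kNN-based MI Estimators}
\label{sec:main}

The following statements hold for every density $p$, every $d\ge2$ and $k\ge1$, and every sample as above.

\begin{theorem}[naive kNN estimator]\label{thm:knn}
If $|\hat I_{kNN,k}-I(\vx)|\le\varepsilon$, then Eq.~\ref{eq:main} holds with $C=e^{-\gamma}$.
\end{theorem}

\begin{theorem}[KSG estimator]\label{thm:ksg}
If $|\hat I_{KSG,k}-I(\vx)|\le\varepsilon$, then Eq.~\ref{eq:main} holds with $C=k$.
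\end{theorem}

Since $e^{-\gamma}>1/2\ge1/d$ and $k\ge1\ge e^{-(k-1)/k}$, these imply Theorems~2 and~3 of \citet{gvg}, respectively.

\begin{proof}[Proof of both theorems]
It suffices to bound each term $T_i$ or $U_i$ by $(d-1)\log\frac{N-1}{C}$. The average is at least $I(\vx)-\varepsilon$, and solving for $N$ then gives Eq.~\ref{eq:main}.

Move $\vx^{(i)}$ to the origin. Let $Y$ be the set of its $k$ nearest neighbors, in the norm used by the estimator, and let
\[
R=\prod_{j=1}^d[-s_j,s_j],\qquad s_j=\max_{\vy\in Y}|y_j| .
\]
Each side $[-s_j,s_j]$ contains the $j$th coordinates of all $k$ points of $Y$.

For the naive estimator, this gives $r_j\le s_j$. Moreover, every $\vz\in R$ satisfies
\begin{equation}\label{eq:key}
\|\vz\|_2^2\ \le\ \sum_j\max_{\vy\in Y}y_j^2\ \le\ \sum_{\vy\in Y}\|\vy\|_2^2\ \le\ kr^2 ,
\end{equation}
so $R\subseteq\sqrt k\,B$. Hence $\prod_j2r_j\le\vol R\le k^{d/2}\vol B\le k^{d-1}\vol B$, and Eqs.~\ref{eq:T} and~\ref{eq:harm} yield
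\[
\frac{T_i}{d-1}\ \le\ \log(N-1)-\psi(k)+\log k\ \le\ \log\frac{N-1}{e^{-\gamma}} .
\]

For KSG, it gives $n_j\ge k$, and Eqs.~\ref{eq:U} and~\ref{eq:harm} yield
\[
\frac{U_i}{d-1}\ \le\ \psi(N)-\psi(k)-\frac1k\ \le\ \log\frac{N-1}{k}. \qedhere
\]
\end{proof}

Why does the dimension drop out of the constant? The original argument uses $r_j\le r$ separately for each $j$, which amounts to replacing $R$ by the cube circumscribed about $B$. That cube is larger than $B$ by a factor $e^{\Theta(d\log d)}$, and the gamma-function calculation serves to estimate this factor. But $k$ points of $B$ cannot be near all the faces of the cube when $d$ is large. By Eq.~\ref{eq:key}, the $d$ coordinates share a total squared length of at most $kr^2$.

The difference matters when there are many variables. For a Gaussian vector whose pairwise correlations all equal $\rho\in(0,1)$,
\[
I(\vx)=-\tfrac{d-1}{2}\log(1-\rho)-\tfrac12\log\bigl(1+(d-1)\rho\bigr).
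\]
As $d\to\infty$ with $\varepsilon$ fixed, Eq.~\ref{eq:main} with $C$ of order $1/d$ degenerates to $N\ge1$. The bound in Theorem~\ref{thm:knn} tends to $1+e^{-\gamma}/\sqrt{1-\rho}$, which still diverges as the dependence becomes deterministic.

\section{Optimal Constants}
\label{sec:const}

The short proof loses nothing in Theorem~\ref{thm:ksg}, and only a factor $\pi/2$ in the absolute constant of Theorem~\ref{thm:knn}.

\begin{proposition}\label{prop:sharp}
\textup{(a)} For each $d$ and $k$, the largest constant for which Theorem~\ref{thm:ksg} holds is $C=k$.
\textup{(b)} The largest constant for which Theorem~\ref{thm:knn} holds simultaneously for all $d$ and $k$ is $C=\frac\pi2e^{-\gamma}\approx0.88$.
\end{proposition}

Appendix~\ref{app:sharp} gives the proof. The proposition concerns constants that are valid for all $N$. It does not say that a sample of the size in Eq.~\ref{eq:main} is typically enough for an accurate estimate.

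\section{Related Work}
\label{sec:related}

\paragraph{Bounds for kNN estimators}
The closest work is \citet{gvg}. From it we take the statement, the strategy of bounding the estimator on every sample, and the step from $n_j\ge k$ to the ceiling $(d-1)(\psi(N)-\psi(k)-1/k)$. The bounding rectangle is due to \citet{ksg}, and Eq.~\ref{eq:U} is their second estimator. Bounding a maximum by a sum, as in Eq.~\ref{eq:key}, is a standard device. What we add is its use to compare the rectangle with the Euclidean ball in the naive estimator. We know of no earlier proof of the naive case other than the original one, and of no earlier dimension-free constant for it.

\citet{gw} use a similar count to obtain the ceiling $\psi(N)-\psi(k+1)$ for the first estimator of \citet{ksg} with two variables. They go on to find its limiting bias on a Gaussian channel when $N$ is of order $e^{I}$, and they observe substantial bias even when the true MI is below the ceiling.

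\paragraph{Limits of other MI estimators}
The contrastive estimator of \citet{cpc} cannot exceed the logarithm of its batch size. \citet{ms} prove that distribution-free, high-confidence lower bounds on MI are $O(\log N)$ with high probability. That theorem assumes a lower-bound guarantee which the estimators above do not have, so it does not yield Theorems~\ref{thm:knn} and~\ref{thm:ksg}.

\section{Conclusion}

The exponential sample requirement of the naive kNN and KSG estimators follows from two properties of the rectangle around the $k$ nearest neighbors. Each of its sides contains $k$ projected sample points, and it lies in the nearest-neighbor ball dilated by $\sqrt k$. Neither property involves the dimension, and so neither do the resulting constants.

\begin{thebibliography}{9}

\bibitem[Gao et~al.(2015)]{gvg}
S.~Gao, G.~Ver~Steeg, and A.~Galstyan.
Efficient estimation of mutual information for strongly dependent variables.
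In \emph{AISTATS}, pages 277--286, 2015. arXiv:1411.2003.

\bibitem[Gorle and Weissman(2026)]{gw}
A.~Gorle and T.~Weissman.
A Poisson transition and bias law for KSG mutual-information estimation.
arXiv:2610.37941, 2026.

\bibitem[Kozachenko and Leonenko(1987)]{kl}
L.~F. Kozachenko and N.~N. Leonenko.
Sample estimate of the entropy of a random vector.
\emph{Problems of Information Transmission}, 23(2):95--101, 1987.

\bibitem[Kraskov et~al.(2004)]{ksg}
A.~Kraskov, H.~St\"ogbauer, and P.~Grassberger.
Estimating mutual information.
\emph{Physical Review E}, 69:066138, 2004.

\bibitem[McAllester and Stratos(2020)]{ms}
D.~McAllester and K.~Stratos.
Formal limitations on the measurement of mutual information.
In \emph{AISTATS}, 2020. arXiv:1811.04251.

\bibitem[Singh et~al.(2003)]{singh}
H.~Singh, N.~Misra, V.~Hnizdo, A.~Fedorowicz, and E.~Demchuk.
Nearest neighbor estimates of entropy.
\emph{American Journal of Mathematical and Management Sciences}, 23(3--4):301--321, 2003.

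\bibitem[van~den Oord et~al.(2018)]{cpc}
A.~van~den Oord, Y.~Li, and O.~Vinyals.
Representation learning with contrastive predictive coding.
arXiv:1807.03748, 2018.

\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\paragraph{Part (a)}
Take independent coordinates and $N=k+1$. Every $n_j$ equals $k$, so $\hat I_{KSG,k}=0=I(\vx)$. Any valid constant therefore satisfies $k\ge Ce^{-\varepsilon/(d-1)}$ for all $\varepsilon>0$, which gives $C\le k$.

\paragraph{Part (b)}
We first show that $C=\frac\pi2e^{-\gamma}$ is valid. Let $v_d$ be the volume of the unit ball in $\mathbb R^d$, and put $\theta_d=2^dd^{-d/2}/v_d$. Eq.~\ref{eq:key} and the inequality of arithmetic and geometric means give $\prod_js_j\le(kr^2/d)^{d/2}$, that is,
\[
\vol R\le\theta_d\,k^{d/2}\vol B .
\]
We have $\theta_1=1$ and $\theta_2=2/\pi$. The standard recursion $v_{d+2}=2\pi v_d/(d+2)$ and Bernoulli's inequality $(1+2/d)^d\ge3$ give, for $d\ge1$,
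\[
\frac{\theta_{d+2}}{\theta_d}=\frac2\pi\Bigl(1+\frac2d\Bigr)^{-d/2}\le\frac{2}{\pi\sqrt3}<\Bigl(\frac2\pi\Bigr)^2 .
\]
By induction $\theta_d\le(2/\pi)^{d-1}$, so $\vol R\le(2k/\pi)^{d-1}\vol B$. Using this bound in the proof of Theorem~\ref{thm:knn} multiplies $C$ by $\pi/2$.

For the converse, take $d=2$, $k=1$ and $N=2$. If the two sample points differ by $(u,w)$, then Eq.~\ref{eq:T} gives
\[
\hat I_{kNN,1}=\gamma+\log\frac{4|uw|}{\pi(u^2+w^2)} .
\]
This is continuous near $(u,w)=(1,1)$, where it equals $I_0=\gamma+\log(2/\pi)>0$. Choose a nondegenerate bivariate Gaussian with $I(\vx)=I_0$. For every $\varepsilon>0$ the event $|\hat I_{kNN,1}-I_0|\le\varepsilon$ has positive probability, so any valid constant satisfies $1\ge Ce^{I_0-\varepsilon}$. Letting $\varepsilon\to0$ gives $C\le e^{-I_0}=\frac\pi2e^{-\gamma}$. \qed

\end{document}
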